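# An Order Barrier for Nodal Discretizations of L¹-Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The active-set method of Kärkkäinen, Kunisch and Majava for $L^1$-fitting with $H^1$-regularization solves a discrete problem whose fitting term is a weighted sum over nodes. We study how accurately such problems can reproduce the continuous minimizer on the unit square when the data are smooth. Take any $n$ nodes, at least one of them in a fixed central disc, any positive weights, and any symmetric positive definite stiffness matrix. We prove that some member of a fixed three-parameter family of $C^\infty$ images then has a maximum nodal error of at least $cn^{-3/4}$. For this family, the bound is attained up to a factor $\sqrt{\log n}$.

On the pixel grid, every smooth image that crosses its denoised version transversally along a curved arc has an error of at least $ch^{3/2}$ on all fine meshes. On at least one of any two fine meshes $h$ and $h/2$, the error is at least $ch^{3/2}|\log h|$. The latter order is exact in the root mean square for test images with a randomly placed circular crossing curve.

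*AMS Subject Classifications:* 65N15, 68U10, 11K38.

*Keywords:* Non-smooth fitting, mass lumping, lower error bounds, discrepancy.

## 1. Introduction

A robust way to restore a smooth image from an observation $z$ on $\Omega=(0,1)^2$ is to solve

$$\min_{u\in H_0^1(\Omega)}\int_\Omega\Big[\frac\beta2|\nabla u|^2+|u-z|\Big]dx. \tag{1}$$

Kärkkäinen, Kunisch and Majava [10] replace (1) by

$$\min_{U\in\mathbb R^n}\ \frac\beta2U^TKU+\sum_{i=1}^n m_i|U_i-z(x_i)|, \tag{2}$$

where the $x_i$ are pixels, $K$ is the stiffness matrix of linear finite elements, and the $m_i$ are lumped masses. They prove that their basic active-set algorithm finds the minimizer of (2) in finitely many steps. The algorithm relies on the fitting term being a sum over nodes, but it makes sense for any nodes, any positive weights and any symmetric positive definite (SPD) matrix. We ask how much accuracy this freedom can provide.

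Earlier results suggest second order for smooth $z$. When the nonsmooth term is integrated exactly, maximum-norm estimates of nearly second order are known for problems of this type [15], [13]. For the obstacle problem, optimal estimates also hold with a quadrature that makes the nonlinearity diagonal [9], although its $L^p$-estimates have limitations [7]. The residual $u-z$ in (1) solves a problem of two-phase obstacle type, for which the five-point scheme is studied in [1]. We know of no earlier lower bound for the class (2).

In this paper, we show that second order is impossible. With $h=n^{-1/2}$, no scheme (2) that has a node in a fixed central disc has order higher than $3/2$ on a fixed bounded family of smooth images (Theorem 3.1). No sparsity, consistency or maximum principle is assumed. For this family, a suitable scheme attains the order $3/2$ up to a factor $|\log h|^{1/2}$ (Theorem 4.1).

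For the scheme of [10], the loss occurs for *every* smooth image that crosses its denoised version transversally along a curved arc. An additional factor $|\log h|$ appears on at least every second dyadic mesh (Theorem 3.2), and this factor cannot be enlarged in general (Theorem 4.2).

All results concern the maximum nodal distance between the minimizers of (1) and (2), for schemes chosen independently of the image. They do not address meshes adapted to the image, or the statistical error caused by noise.

The exponent is familiar from discrepancy theory. Beck [3] and Montgomery [14] proved lower bounds of order $n^{1/4}$ for the discrepancy of $n$ points with respect to discs, by averaging Fourier transforms over the radius. Weighted rules and Sobolev norms are treated in [6]. These results do not apply directly to (2), because the problem is nonlinear and an arbitrary $K$ might compensate for the quadrature error. We exclude such compensation by a reciprocity identity between the solutions for different images, and then use a local discrepancy estimate.

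We also borrow Bakhvalov's test functions vanishing at the nodes [2], jittered sampling [4], and Kendall's average over translations [11]. The role of boundary points with rational normal is well known in lattice point theory, see, e.g., [5].

Section 2 introduces the test images and the schemes. The lower bounds are proved in Sect. 3, and their sharpness is studied in Sect. 4.

## 2. Notation and Problem Formulations

### 2.1. Continuous Problem

Multiplying $u$, $U$ and $z$ by $\beta$ reduces (1) and (2) to the case $\beta=1$, which we assume from now on. The letters $c$ and $C$ denote positive constants. We write $B(a,r)$ for an open disc, $\chi_D$ for an indicator function, and $\hat g(\xi)=\int g(x)e^{-ix\cdot\xi}dx$. We put $x_c=(\frac12,\frac12)$.

Let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$. For $z\in C(\bar\Omega)$, the minimizer $u\in H^1_0(\Omega)$ of (1) is characterized by

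$$\Delta u=\lambda,\qquad \lambda\in\operatorname{Sign}(v)\ \text{ a.e.},\qquad v:=u-z. \tag{3}$$

In particular, $u\in W^{2,p}_{\rm loc}(\Omega)$ for all $p<\infty$.

Let $G(x,y)=-\frac1{2\pi}\log|x-y|+H(x,y)$ be the Green function of $-\Delta$ on $\Omega$. We denote the Green operator by $G$ as well, so that $u=-G\lambda$. The function $\tau=G1$ satisfies $0\le\tau\le\frac18$. Moreover,

$$0<G(x,y)\le\frac1{2\pi}\log\frac2{|x-y|},\qquad |\nabla_yG(x,y)|\le\frac{C}{|x-y|}\log\frac4{|x-y|}. \tag{4}$$

The first bound follows from the maximum principle. The second follows from the first by odd reflection and the interior gradient estimate.

**Example 2.1:** Let $B_*=B(x_c,\frac25)$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\bar B_*$. For a disc $B=B(a,r)\subset B_*$, define

$$z_B=\zeta\Big[-\tau+2\pi r^2H(\cdot,a)-r^2\log r+\tfrac32\big(r^2-|x-a|^2\big)\Big]-3(1-\zeta). \tag{5}$$

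Put also $z_\emptyset\equiv-3$, and let $\mathcal Z$ be the family of all these images. It is bounded in $C^k(\bar\Omega)$ for every $k$.

Let $\lambda_B=1-2\chi_B$ and $u_B=-G\lambda_B$. By the mean value property,

$$u_B=-\tau+2\pi r^2H(\cdot,a)+\begin{cases}-r^2\log r+\frac12(r^2-|x-a|^2),&x\in B,\\ -r^2\log|x-a|,&x\notin B.\end{cases}$$

Using $\log s\le s-1$ and $u_B+3\ge2$, we find that $v_B=u_B-z_B$ satisfies

$$v_B=|x-a|^2-r^2\ \text{ in }B,\qquad v_B\ge|x-a|^2-r^2\ \text{ in }\Omega\setminus B. \tag{6}$$

Hence (3) holds, and $u_B$ is the minimizer for $z_B$. The minimizer for $z_\emptyset$ is $u_\emptyset=-\tau$, with $\lambda_\emptyset=1$ and $v_\emptyset\ge2$.

### 2.2. Discrete Problems

A *nodal scheme* $\mathcal S$ consists of points $x_1,\dots,x_n\in\Omega$, a matrix $M=\operatorname{diag}(m_i)$ with $m_i>0$, and an SPD matrix $K$. The minimizer of (2) is characterized by

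$$KU+M\Lambda=0,\qquad\Lambda_i\in\operatorname{Sign}(U_i-z(x_i)). \tag{7}$$

Its error is $E(\mathcal S,z)=\max_i|U_i-u(x_i)|$.

The *pixel scheme* of [10] has the nodes $\Omega\cap h\mathbb Z^2$, where $h=1/N$, with $m_i=h^2$ and $K=-h^2\Delta_h$. Here $\Delta_h$ is the five-point Laplacian with zero boundary values. We denote the error of this scheme by $E_h(z)$.

**Lemma 2.1:**

*(i) If $|v(x_i)|>E(\mathcal S,z)$, then $\Lambda_i=\operatorname{sign}v(x_i)$.*

*(ii) For the pixel scheme, let $s_i\in\operatorname{Sign}(v(x_i))$ and $KW+Ms=0$. Then $E_h(z)\le2\max_i|W_i-u(x_i)|$.*

*Proof:* In (i), $U_i-z(x_i)$ is nonzero and has the sign of $v(x_i)$.

For (ii), let $\eta=\max_i|W_i-u(x_i)|$ and $w=(U-W-\eta)_+$. If $w_i>0$, then $U_i>u(x_i)$, and so $\Lambda_i\ge s_i$. Since $K$ has nonpositive off-diagonal entries and nonnegative row sums,

$$w^TKw\le w^TK(U-W)=w^TM(s-\Lambda)\le0.$$

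Thus $U-W\le\eta$. In the same way, $W-U\le\eta$. □

## 3. Lower Bounds: General Schemes and the Pixel Grid

### 3.1. Arbitrary Nodal Schemes

We first show that a measure which is small on discs is also small on test functions in $H^{3/2}$. Only discs well inside $\Omega$ may be used. For a signed measure $\nu$ and $0<t\le\frac1{32}$, put

$$\varepsilon_t(\nu)=\sup\big\{|\nu(B(a,r))|:\ |a-x_c|\le\tfrac14,\ t\le r\le\tfrac1{16}\big\}.$$

**Lemma 3.1:** *There is an absolute constant $C$ such that, for all $\nu$ of total variation at most $2$ and all $\varphi\in C_c^\infty(B(x_c,\frac1{16}))$,*

$$\Big|\int\varphi\,d\nu\Big|\le C\big(t^{-2}\varepsilon_t(\nu)\|\varphi\|_{H^{3/2}}+t^{1/2}\|\varphi\|_{L^2}\big). \tag{8}$$

*Proof:* Write $\chi_r=\chi_{B(0,r)}$. Then $\hat\chi_r(\xi)=2\pi rJ_1(r|\xi|)/|\xi|$, and Hankel's expansion of the Bessel function gives

$$\pi sJ_1(s)^2=1-\sin2s-\frac{3\cos2s}{4s}+O(s^{-2}),\qquad s\to\infty.$$

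Take a nonzero $\rho\ge0$ in $C_c^\infty((\frac1{32},\frac1{16}))$. Integrating the oscillating terms by parts in $r$, we obtain

$$\int\rho(r)\hat\chi_r(\xi)^2dr=c|\xi|^{-3}\big(1+O(|\xi|^{-2})\big),\qquad|\xi|\to\infty.$$

Let $k(x)=\omega(x)/|x|$, where $\omega\in C_c^\infty(B(0,\frac1{16}))$ equals one near the origin. Then $\hat k$ is bounded. The difference $\hat k(\xi)-2\pi/|\xi|$ decays rapidly, because all derivatives of order at least two of $(1-\omega)/|x|$ are integrable. After multiplying $\rho$ by a constant, we therefore have

$$\Big|1-|\xi|^4\hat k(\xi)\int\rho(r)\hat\chi_r(\xi)^2dr\Big|\le C(1+|\xi|)^{-2}\quad\text{for all }\xi.$$

Define

$$g_r=\Delta^2(k*\chi_r*\varphi),\qquad R=\varphi-\int\rho(r)\,\chi_r*g_r\,dr.$$

For $r\in\operatorname{supp}\rho$, these functions are supported in $B(x_c,\frac14)$. Plancherel's theorem gives $\|g_r\|_{L^2}\le C\|\varphi\|_{H^{3/2}}$ and $\|R\|_{H^2}\le C\|\varphi\|_{L^2}$.

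Since $\int\chi_r*g\,d\nu=\int g(a)\,\nu(B(a,r))\,da$, it follows that

$$\Big|\int(\varphi-R)\,d\nu\Big|\le C\varepsilon_t(\nu)\|\varphi\|_{H^{3/2}},\qquad\Big|\int\frac{\chi_t*R}{\pi t^2}\,d\nu\Big|\le Ct^{-2}\varepsilon_t(\nu)\|\varphi\|_{L^2}.$$

Finally, the embedding $H^2(\mathbb R^2)\subset C^{0,1/2}(\mathbb R^2)$ yields $\|R-\chi_t*R/(\pi t^2)\|_\infty\le Ct^{1/2}\|\varphi\|_{L^2}$. Adding the three contributions proves (8). □

We can now prove the order barrier.

**Theorem 3.1:** *There is an absolute constant $c>0$ such that every nodal scheme with $n$ nodes, at least one of which lies in $B(x_c,\frac38)$, satisfies*

$$\sup_{z\in\mathcal Z}E(\mathcal S,z)\ge c\,n^{-3/4}.$$

*Proof:* Let $\delta$ be any number larger than the supremum. Let $t\in(0,\frac1{32}]$ be an absolute constant, to be fixed below. Let $c_0>0$ be the minimum of $G\chi_{B_*}$ on the closure of $B(x_c,0.41)$. We may assume that

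$$\delta\le\min\{c_0,\ 1/200,\ t^2/2\},$$

since otherwise $\delta\ge cn^{-3/4}$ holds trivially.

*Step 1°: Reciprocity.* Let $(U^B,\Lambda^B)$ solve (7) for the image $z_B$. By Lemma 2.1 (i), $\Lambda^\emptyset=\mathbf 1$. Define

$$w^B=\tfrac12M(\mathbf 1-\Lambda^B),\qquad T^B=K^{-1}w^B=\tfrac12(U^B-U^\emptyset).$$

Then $0\le w_i^B\le m_i$. For $B=B(a,r)$, Lemma 2.1 (i) and (6) show that

$$w_i^B=m_i\ \text{ if }|x_i-a|^2\le r^2-\delta,\qquad w_i^B=0\ \text{ if }|x_i-a|^2\ge r^2+\delta. \tag{9}$$

Write $w^*$ and $T^*$ for the vectors belonging to $B_*$. Since $u_B-u_\emptyset=2G\chi_B$ and $K^{-1}$ is symmetric,

$$|T_i^B-G\chi_B(x_i)|\le\delta,\qquad\sum_iw_i^BT_i^*=\sum_iw_i^*T_i^B. \tag{10}$$

By (9), $w_i^*=m_i$ for the nodes in $B(x_c,\frac38)$, and $w_i^*=0$ for the nodes outside $B(x_c,0.41)$. In particular, $w^*\neq0$. Multiplying $K$ and $M$ by the same constant does not change the solutions, so we may assume that $\sum_iw_i^*=1$. By (10), $0\le T_i^*\le1$ at all nodes in $B(x_c,0.41)$. Put

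$$\mu=\sum_iw_i^*T_i^*\,\delta_{x_i},\qquad f=\sum_iw_i^*\,G(x_i,\cdot),\qquad\nu=\mu-f\,dx,$$

where $\delta_{x_i}$ is the unit point mass. The total variation of $\nu$ is at most $2$. On $B(x_c,\frac1{16})$, the density $f$ is bounded below by a positive absolute constant.

*Step 2°: The measure $\nu$ is small on discs.* Let $B=B(a,r)$ be a disc from the definition of $\varepsilon_t$, and let $B^\pm=B(a,\sqrt{r^2\pm\delta})$. The disc $B(a,\sqrt{r^2+2\delta})$ lies in $B(x_c,\frac38)$, where $w_i^*=m_i$ and $T_i^*\ge0$. Hence (9) gives

$$\sum_iw_i^{B^-}T_i^*\le\mu(B)\le\sum_iw_i^{B^+}T_i^*.$$

Applying (10) to both sums, we get

$$\int_{B^-}f\,dx-\delta\le\mu(B)\le\int_{B^+}f\,dx+\delta.$$

By (4), the mean of $G(x_i,\cdot)$ over a circle of radius $s$ in $\Omega$ is at most $\frac1{2\pi}\log(2/s)$. The annulus $B^+\setminus B^-$ has area $2\pi\delta$ and inner radius at least $t/\sqrt2$. Therefore

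$$\varepsilon_t(\nu)\le\delta\,\big(1+\log(3/t)\big). \tag{11}$$

*Step 3°: A test function vanishing at the nodes.* Divide $x_c+[-\frac1{32},\frac1{32}]^2$ into $\lceil\sqrt{2n}\rceil^2$ equal squares. At least half of them have no node in their interior. In each of these, place a rescaled copy of a fixed nonnegative smooth bump of height one, and let $\varphi$ be the sum.

Then $\int\varphi\,dx\ge c$, $\|\varphi\|_{L^2}\le1$ and $\|\varphi\|_{H^2}\le Cn$. By interpolation, $\|\varphi\|_{H^{3/2}}\le Cn^{3/4}$. Since $\int\varphi\,d\mu=0$, estimates (8) and (11) give

$$c_1\le\int\varphi f\,dx\le C_1t^{-2}\big(1+\log(3/t)\big)\,\delta\,n^{3/4}+C_1t^{1/2},$$

with absolute constants $c_1,C_1>0$ that do not depend on $t$. Fixing $t$ with $C_1t^{1/2}\le c_1/2$, we conclude that $\delta\ge cn^{-3/4}$. □

**Remark 3.1:**

(i) Some condition on the nodes is necessary. If all nodes are very close to $\partial\Omega$, then $U\approx0$ has a small nodal error.

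(ii) The proof uses only the sign condition in (7) and the relation $U=-\Gamma M\Lambda$ with a symmetric matrix $\Gamma$. It therefore covers every conforming Galerkin method with continuous trial functions, of any degree, whose fitting term is evaluated by a positive quadrature rule with nodes $x_i$. In that case, $\Gamma$ is the Gram matrix of the Riesz representers of the point evaluations, and $U$ contains the values at the quadrature nodes.

### 3.2. The Pixel Grid

In Theorem 3.1, the unfavorable image may depend on the scheme. For the pixel scheme, we can bound the error of a fixed image under the following local condition.

**Assumption 3.1:** *The image $z\in C(\bar\Omega)$ is of class $C^3$ near an open arc in $\Omega$ on which $u=z$ and $\nabla u\ne\nabla z$. The arc is not a line segment.*

All images (5) satisfy this assumption. In this subsection, constants may depend on $z$.

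**Lemma 3.2:** *Under Assumption 3.1, there are a point $p$ on the arc and an integer matrix $A$ with $|\det A|=1$ such that $u\in C^{1,1}$ near $p$ and, in the coordinates $(X,Y)=A(x-p)$, the set $\{v=0\}$ is given near $p$ by*

$$Y=\kappa X^2+O(|X|^{5/2}),\qquad\kappa>0. \tag{12}$$

*Proof:* Near any point of the arc, $v\in C^{1,1/2}$ and $\nabla v\ne0$. Thus $\{v<0\}$ coincides locally with a bounded $C^{1,1/2}$ domain $D$. By (3), $u$ differs locally by a smooth function from twice the logarithmic potential of $\chi_D$.

For a bounded $C^{1,\alpha}$ domain $D$ with $0<\alpha<1$, the second derivatives of this potential are bounded and uniformly $\alpha$-Hölder continuous, both in $D$ and in its exterior [12, Main Lemma]. Hence $u\in C^{1,1}$ locally, and the normal $\nabla v/|\nabla v|$ is a $C^{1,1/2}$ function of arc length. The arc is therefore of class $C^{2,1/2}$.

Since the arc is not straight, its curvature is nonzero on a subarc. There the normal turns, so at some point $p$ it is parallel to a vector with coprime integer entries. Take this vector, with the appropriate sign, as the second row of $A$. □

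Replacing $z$ by $-z$ if necessary, we assume that $v>0$ above the curve (12). The new coordinates preserve area, and the nodes again form a square grid of width $h$. Its rows are $Y=(j+\theta_h)h$, $j\in\mathbb Z$, where $\theta_h=-(Ap)_2/h$. Note that $\theta_{h/2}=2\theta_h$.

Let $\psi(s)=s-\lfloor s\rfloor-\frac12$ and $L=h^{0.49}$. We use test functions satisfying

$$\varphi\in C_c^\infty(B(p,L)),\qquad|\varphi|\le C|\log h|,\qquad|D^k\varphi|\le Ch^{-k/2}\quad(1\le k\le4). \tag{13}$$

**Lemma 3.3:** *If $h$ is small, $E_h(z)\le h^{6/5}$, and $\varphi$ satisfies (13), then*

$$h\,\Big|\int_{\mathbb R}\varphi(X,0)\,\psi\Big(\frac{\kappa X^2}h-\theta_h\Big)dX\Big|\le E_h(z)\big(1+\|\Delta\varphi\|_{L^1}\big)+Ch^{1.55}.$$

*Here $\Delta$ refers to the original coordinates.*

*Proof:* Sums without an index run over the nodes. Since $\Delta_hU=\Lambda$ and $\Delta u=\lambda$,

$$h^2\sum\Lambda\varphi-\int\lambda\varphi=h^2\sum(U-u)\Delta_h\varphi+\Big[h^2\sum u\,\Delta_h\varphi-\int u\,\Delta\varphi\Big]. \tag{14}$$

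We repeatedly use $h\le L^2$ and $L^4=h^{1.96}$.

*Step 1°: The right-hand side.* By (13), $|\Delta_h\varphi-\Delta\varphi|\le C$, and $\Delta\varphi$ varies by at most $Ch^{-1/2}$ on a grid cell. Thus

$$h^2\sum|\Delta_h\varphi|\le\|\Delta\varphi\|_{L^1}+CL^2h^{-1/2}\le\|\Delta\varphi\|_{L^1}+1.$$

The bracket in (14) vanishes for affine functions. In it, we may therefore replace $u$ by its first-order Taylor remainder $\tilde u$ at $p$, which satisfies $|D^k\tilde u|\le CL^{2-k}$ on $B(p,2L)$ for $k\le2$.

Replacing $\Delta_h\varphi$ by $\Delta\varphi$ then costs $O(L^4)$. Since $|D^2(\tilde u\Delta\varphi)|\le CL^2h^{-2}$, the error of the midpoint rule is also $O(L^4)$. Hence the bracket is $O(L^4)$.

*Step 2°: The multipliers.* Let $P=\{Y>\kappa X^2\}$. We use (12), $\partial_Yv(p)>0$, $L^{5/2}\le h^{6/5}$, and Lemma 2.1 (i). They show that, in $B(p,L)$, both $\lambda$ and $\Lambda$ equal $2\chi_P-1$ outside a strip

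$$|Y-\kappa X^2|\le Ch^{6/5}.$$

Within $B(p,L)$, this strip has area $O(h^{1.69})$ and meets $O(L^2/h)=O(h^{-0.02})$ rows. It meets each row in at most two intervals of length $O(h^{3/5})$, so it contains $O(h^{-0.42})$ nodes. Its contribution to the left-hand side of (14) is thus $O(h^{1.58}|\log h|)$.

Also, $h^2\sum\varphi-\int\varphi=O(hL^2)$. The left-hand side of (14) therefore equals

$$2\Big(h^2\sum\varphi\chi_P-\int\varphi\chi_P\Big)+O(h^{1.55}).$$

*Step 3°: The lattice sum.* In each row, replace $h$ times the sum of $\varphi\chi_P$ by its integral with respect to $X$. There are two kinds of rows.

- In the $O(L^2/h)$ rows that meet $\partial P\cap\operatorname{supp}\varphi$, the integrand has total variation $O(Lh^{-1/2})$. The error per row is $O(Lh^{1/2})$.
- In the other $O(L/h)$ rows that meet $\operatorname{supp}\varphi$, the integrand is smooth. The error per row is $O(hL)$.

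After multiplication by $h$, the total error is $O(L^4)$.

For fixed $X$, put $F=\varphi(X,\cdot)$ and $b=\kappa X^2$. The Euler–Maclaurin formula gives

$$h\sum_{j:\,(j+\theta_h)h>b}F\big((j+\theta_h)h\big)-\int_b^\infty F\,dY=hF(b)\,\psi\Big(\frac bh-\theta_h\Big)+O\Big(h^2\int|F''|\,dY\Big).$$

The remainder is $O(hL)$, and $F(b)=\varphi(X,0)+O(L^2h^{-1/2})$. Integration over $|X|\le CL$ yields

$$h^2\sum\varphi\chi_P-\int\varphi\chi_P=h\int\varphi(X,0)\,\psi\Big(\frac{\kappa X^2}h-\theta_h\Big)dX+O(L^4).$$

Inserting the three steps into (14) proves the lemma. □

It remains to study the oscillatory integral. Define

$$\Phi(\theta,S)=\int_0^S\psi(s^2-\theta)\,ds.$$

This function is continuous, and it has period one in $\theta$.

**Lemma 3.4:** *There is a continuous periodic function $\Phi(\theta)$ such that $\Phi(\theta,S)=\Phi(\theta)+O(1/S)$ for $S\ge1$, uniformly in $\theta$. Moreover,*

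$$\min_\theta\big(|\Phi(\theta)|+|\Phi(2\theta)|\big)>0.$$

*Proof:* The first claim follows by substituting $y=s^2$ and integrating by parts, since $\psi$ has a bounded primitive.

For $0\le\theta\le1$ and $J\in\mathbb N$, direct integration gives

$$\Phi(\theta,\sqrt J)=\sum_{j=0}^{J-1}\sqrt{j+\theta}-\tfrac23J^{3/2}+\big(\tfrac12-\theta\big)\sqrt J.$$

(The limit is the Hurwitz zeta function at $-\frac12$.) Thus $\Phi(\theta)-\sqrt\theta$ is concave, and $\Phi$ is strictly concave on $[0,1]$. It has mean zero, because $\psi$ has, and $\Phi(0)=\Phi(1)$. Consequently $\Phi(0)<0$, and $\Phi$ has at most two zeros modulo one.

The identity $\psi(y)+\psi(y-\frac12)=\psi(2y)$ implies

$$\Phi(\theta)+\Phi(\theta+\tfrac12)=2^{-1/2}\,\Phi(2\theta).$$

Suppose that $\Phi(\theta)=\Phi(2\theta)=0$. Then the two zeros are $\theta$ and $\theta+\frac12$, and $2\theta$ is congruent to one of them. In both cases $2\theta\equiv0$, which contradicts $\Phi(0)<0$. Compactness completes the proof. □

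**Theorem 3.2:** *Under Assumption 3.1, there are $c,h_0>0$ such that, for all $h=1/N\le h_0$,*

$$E_h(z)\ge c\,h^{3/2}\qquad\text{and}\qquad\max\{E_h(z),E_{h/2}(z)\}\ge c\,h^{3/2}|\log h|.$$

*Proof:* An error larger than $h^{6/5}$ already exceeds both bounds, so we may assume that Lemma 3.3 applies on the meshes concerned. For $q\in C_c^\infty((0,\infty))$, put

$$g(s)=\int_s^\infty q(S)\frac{dS}S,\qquad\varphi(x)=g\Big(\frac{\sqrt\kappa\,|x-p|}{\sqrt h\,|A^{-1}(1,0)^T|}\Big).$$

Then $\varphi(X,0)=g(|X|\sqrt{\kappa/h})$ and $\|\Delta\varphi\|_{L^1}=2\pi\|q'\|_{L^1}$. Whenever (13) holds, Lemma 3.3 and an integration by parts give

$$E_h(z)\big(1+2\pi\|q'\|_{L^1}\big)\ge\frac{2h^{3/2}}{\sqrt\kappa}\Big|\int_0^\infty q(S)\,\Phi(\theta_h,S)\frac{dS}S\Big|-Ch^{1.55}. \tag{15}$$

For every $\theta$, the function $\Phi(\theta,\cdot)$ is not identically zero. Hence some $q$ makes the integral in (15) nonzero for all phases near $\theta$. By compactness, finitely many functions $q$ provide a uniform positive lower bound for all phases. Each of them satisfies (13) for small $h$. This proves the first estimate.

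For the second, let $\omega$ be smooth and nondecreasing, with $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[2,\infty)$. Choose

$$q(S)=\omega(S)-\omega(S/S_h),\qquad S_h=h^{-1/200}.$$

For small $h$, (13) holds with constants independent of $h$. Moreover, $\|q'\|_{L^1}=2$ and $\int q(S)\,dS/S=\log S_h$. By Lemma 3.4, the integral in (15) equals $\Phi(\theta_h)\log S_h+O(1)$. Therefore

$$E_h(z)\ge c\,h^{3/2}\big(|\Phi(\theta_h)|\,|\log h|-C\big). \tag{16}$$

Apply (16) to $h$ and $h/2$, and use $\theta_{h/2}=2\theta_h$ together with Lemma 3.4. □

## 4. Sharpness of the Bounds

### 4.1. A Nearly Optimal Scheme

The next result shows that the exponent in Theorem 3.1 is optimal for the family $\mathcal Z$. The scheme serves this purpose only, and its matrix need not be sparse.

**Theorem 4.1:** *For all sufficiently large $N$, there is a nodal scheme $\mathcal S$ with $n=N^2$ nodes, one in each grid cell of side $1/N$, such that*

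$$\sup_{z\in\mathcal Z}E(\mathcal S,z)\le C\,n^{-3/4}\sqrt{\log n}.$$

*Proof:* Put $h=1/N$.

*Step 1°: The nodes.* Choose $x_j$ independently and uniformly in the closed cells $Q_j$. With probability at least $1-4h$, every $x_j$ has distance greater than $h^4$ from $\partial Q_j$. For a disc $B\subset\Omega$, possibly empty, put

$$R_i(B)=\sum_{j:\,Q_j\cap Q_i=\emptyset}\Big[h^2G(x_i,x_j)\lambda_B(x_j)-\int_{Q_j}G(x_i,y)\lambda_B(y)\,dy\Big].$$

Given $x_i$, the terms are independent and have mean zero. Let $d_j=\operatorname{dist}(x_i,Q_j)\ge h$. By (4), the $j$th term ranges over an interval of length

$$\ell_j\le Ch^2\log(4/d_j)\cdot\begin{cases}1,&Q_j\cap\partial B\ne\emptyset,\\ h/d_j,&\text{otherwise}.\end{cases}$$

For $d\ge h$, at most $Cd/h$ cells with $d_j\le d$ meet $\partial B$. Dyadic summation gives

$$\sum_j\ell_j^2\le Ch^4\big(h^{-1}+|\log h|^3\big)\le Ch^3.$$

By Hoeffding's inequality [8], $|R_i(B)|>s$ has probability at most $2\exp(-cs^2/h^3)$. We apply this to all $i$, to $B=\emptyset$, and to the $O(h^{-12})$ discs in $\Omega$ whose radius and center coordinates lie in $h^4\mathbb Z$. For a sufficiently large $C$, there is then a choice of nodes with the above separation from the cell boundaries such that

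$$|R_i(B)|\le Ch^{3/2}|\log h|^{1/2} \tag{17}$$

for all these $i$ and $B$.

Any disc $B\subset B_*$ lies between two of these sets, $B'\subset B\subset B''$, with $|B''\setminus B'|\le Ch^4$. We have $G>0$ and $\lambda_{B''}\le\lambda_B\le\lambda_{B'}$. The Cauchy–Schwarz inequality gives $G\chi_{B''\setminus B'}\le Ch^2$. Hence (17) holds for all discs $B\subset B_*$.

*Step 2°: The matrix.* Let

$$g_j(x)=-\frac1{2\pi}\log\max\{|x-x_j|,h^6\}+H(x,x_j).$$

This is the Green potential of the uniform probability measure on $\partial B(x_j,h^6)$. By the mean value property,

$$\Gamma_{ij}:=g_j(x_i)=\int_\Omega\nabla g_i\cdot\nabla g_j\,dx.$$

The $g_j$ are linearly independent, so $\Gamma$ is SPD. We take $K=\Gamma^{-1}$ and $m_j=h^2$.

We have $\Gamma_{ij}=G(x_i,x_j)$ for $i\ne j$, and all entries of $\Gamma$ are $O(|\log h|)$. Put $s_j=\lambda_B(x_j)\in\operatorname{Sign}(v_B(x_j))$ and $W=-h^2\Gamma s$. The at most nine cells omitted from $R_i(B)$ contribute $O(h^2|\log h|)$. Thus (17) gives

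$$\max_i|W_i-u_B(x_i)|\le\eta:=Ch^{3/2}|\log h|^{1/2}.$$

*Step 3°: Comparison.* By (7), $U_i-W_i=w(x_i)$, where $w=h^2\sum_j(s_j-\Lambda_j)g_j$.

On $B(x_i,h^4)$, the functions $H(\cdot,x_i)$ and $G(\cdot,x_j)$, $j\ne i$, are harmonic and of size $O(|\log h|)$. Since $h^2\sum_j|s_j-\Lambda_j|\le2$, the interior gradient estimate shows that $w$ varies by at most $Ch^2|\log h|$ on the closure of $B(x_i,h^6)$.

The function $w$ is continuous and vanishes on $\partial\Omega$. It is subharmonic away from the circles $\partial B(x_j,h^6)$ with $s_j>\Lambda_j$. For such $j$, monotonicity of $\operatorname{Sign}$ gives $U_j\le u_B(x_j)$, and hence $w(x_j)\le\eta$. By the maximum principle, $w\le\eta+Ch^2|\log h|$.

The same argument applies to $-w$. Therefore $E(\mathcal S,z_B)\le2\eta+Ch^2|\log h|$. □

### 4.2. Mean Error on the Pixel Grid

Finally, we determine the mean error of the scheme of [10] for the images of Example 2.1.

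**Theorem 4.2:** *Fix $0<r\le\frac14$, and let $a$ be uniformly distributed in $B(x_c,\frac18)$. There are $c,C>0$ such that, for all sufficiently small $h=1/N$,*

$$c\,h^{3/2}|\log h|\le\Big(\mathbb E\,E_h(z_{B(a,r)})^2\Big)^{1/2}\le C\,h^{3/2}|\log h|.$$

*Proof:* For the lower bound, use the argument of Sect. 3.2 with $p=a-(0,r)$, with $A$ the identity, and with $\kappa=1/(2r)$. By the formulas of Example 2.1, all its constants are independent of $a$. For small $h$, a fixed positive proportion of the centers satisfies $|\Phi(\theta_h)|\ge|\Phi(0)|/2$. For these centers, either $E_h>h^{6/5}$ or (16) applies. This gives the lower bound.

For the upper bound, write $B=B(a,r)$ and $G_h=(-\Delta_h)^{-1}$. By Lemma 2.1 (ii), it suffices to estimate $G_hf-Gf$ at the nodes for $f=1$ and $f=\chi_B$.

The functions $e_k=2\sin(\pi k_1x_1)\sin(\pi k_2x_2)$, $k\in\mathbb N^2$, are orthonormal eigenfunctions of $-\Delta$, with eigenvalues $\sigma_k=\pi^2|k|^2$. For $k\in\mathcal K=\{1,\dots,N-1\}^2$, their restrictions form an eigenbasis of $-\Delta_h$ that is orthonormal for the weights $h^2$. The discrete eigenvalues

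$$\sigma_k^h=4h^{-2}\big(\sin^2(\pi k_1h/2)+\sin^2(\pi k_2h/2)\big)$$

satisfy $\sigma_k^h\ge4|k|^2$ and $|1/\sigma_k^h-1/\sigma_k|\le Ch^2$. With $f_k=\int fe_k$ and $f_k^h=h^2\sum fe_k$, we obtain

$$\max_i|(G_hf-Gf)(x_i)|\le C\sum_{k\in\mathcal K}\frac{|f_k^h-f_k|}{|k|^2}+Ch^2\sum_{k\in\mathcal K}|f_k|+C\sum_{k\notin\mathcal K}\frac{|f_k|}{|k|^2}. \tag{18}$$

For $f=1$, both coefficients vanish unless $k_1$ and $k_2$ are odd. In that case,

$$f_k=\frac8{\pi^2k_1k_2},\qquad f_k^h=2h^2\cot\frac{\pi k_1h}2\cot\frac{\pi k_2h}2.$$

Hence $|f_k^h-f_k|\le Ch^2|k|^2/(k_1k_2)$, and the right-hand side of (18) is $O(h^2|\log h|^2)$.

For $f=\chi_B$, the bound $|\hat\chi_r(\xi)|\le C|\xi|^{-3/2}$ shows that the last two terms in (18) are $O(h^{3/2})$. To treat the first term, let $k\in\mathcal K$ and $\xi=\pi(\pm k_1,\pm k_2)$. The function

$$F_\xi(a)=h^2\sum_{x\in h\mathbb Z^2}\chi_r(x-a)\,e^{-i\xi\cdot(x-a)}$$

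is $h\mathbb Z^2$-periodic, and its Fourier coefficients are the numbers $\hat\chi_r(\xi+2\pi j/h)$, $j\in\mathbb Z^2$. Since $|\xi_1|,|\xi_2|<\pi/h$, Parseval's identity gives

$$h^{-2}\int_{[0,h]^2}|F_\xi(a)-\hat\chi_r(\xi)|^2da=\sum_{j\ne0}|\hat\chi_r(\xi+2\pi j/h)|^2\le Ch^3\sum_{j\neq0}|j|^{-3}\le Ch^3.$$

Now $|f_k^h-f_k|$ is at most the sum of $|F_\xi(a)-\hat\chi_r(\xi)|$ over the four choices of $\xi$. Covering $B(x_c,\frac18)$ by $O(h^{-2})$ cells, we find that $\mathbb E|f_k^h-f_k|^2\le Ch^3$. By Minkowski's inequality, the root mean square of the first term in (18) is at most

$$Ch^{3/2}\sum_{k\in\mathcal K}|k|^{-2}\le Ch^{3/2}|\log h|.\qquad\square$$

**Remark 4.1:** By Theorem 4.2 and Fatou's lemma, for almost every $a$ the image $z=z_{B(a,r)}$ satisfies

$$\liminf_{h\to0}\frac{\max\{E_h(z),E_{h/2}(z)\}}{h^{3/2}|\log h|}<\infty.$$

Thus the order in the second estimate of Theorem 3.2 cannot be improved.

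**Remark 4.2:** We do not prove the upper bound of Theorem 4.2 uniformly over the discs. Such a bound would imply the conjectured remainder $O(R^{1/2+\varepsilon})$ in the Gauss circle problem.

To see this, suppose that $E_h(z_B)<\delta=Ch^\gamma$, with $0<\gamma\le2$, for all dyadic $h$ and all $B=B(x_c,r)$ with $\frac1{16}\le r\le\frac14$. Since $u_B$ is smooth near the support of $\Delta\zeta$, identity (14) with $\varphi=\zeta$ gives

$$\tfrac12h^2\sum(1-\Lambda)\zeta=\pi r^2+O(\delta).$$

By (6) and Lemma 2.1 (i), for small $h$ the left-hand side lies between $h^2$ times the numbers of nodes in the discs $B(x_c,\sqrt{r^2\mp\delta})$. Shifting $r^2$ by $\pm\delta$ and putting $R=r/h$, we obtain

$$\#\big(\mathbb Z^2\cap B(0,R)\big)=\pi R^2+O(R^{2-\gamma}).$$
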